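# Minimax Optimal Design with Spillover and Carryover Effects When the Centers Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment follows $N$ units for $T$ periods, with carryover of order $m$ and stratified interference inside centers of a fixed size. If the centers are known, spillover effects can be estimated with mean squared error of order $(m+1)/(NT)$. If the population is handled as one center, the order is $(m+1)/T$. We study the case in which the centers exist but their membership is unobserved. Potential outcomes are arbitrary bounded numbers, so baselines and effects may change freely across units and periods. For $T\ge (m+1)N^2$, we prove that the minimax risk over all non-adaptive designs and all estimators is
$$\frac{m+1}{T\,N^{1/4}}$$
up to logarithmic factors. The exponent does not depend on the center size, and it is the same for unobserved regular networks. A design based on persistent random cohorts attains the rate, with an estimator computable in polynomial time. The same procedure improves polynomially on $(m+1)/T$ in shorter experiments. Standard two-stage designs admit no such improvement, whatever the estimator.

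*Keywords:* carryover effects; design-based inference; minimax rate; spillover effects; unknown network.

## 1 Introduction

Spillover effects are usually learned by replicating an experiment across groups or across time. The two-stage designs of Hudgens and Halloran (2008) replicate across groups. Switchback designs replicate across time, and must allow for carryover. Bojinov, Simchi-Levi and Zhao (2023) optimized the randomization times of a switchback, and Hu (2026) lowered its worst-case error by randomizing the durations. Han, Basse and Bojinov (2024) and Jia, Kallus and Yu (2023) combined both kinds of replication under a known interference structure.

Our starting point is Yu, Ma and Liu (2025), who optimized the decision points of a two-stage design under spillover and carryover. In their single-center analysis the worst-case risk is of order $(m+1)/T$, however many units are enrolled. In their multi-center analysis it is divided by the number of centers, provided the experimenter knows who belongs to which center. Households, teams and trading partners, however, often go unrecorded.

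Existing methods for an unknown interference structure rely on further information about outcomes. Yu, Airoldi, Borgs and Chayes (2022) use a known average baseline. Cortez, Eichhorn and Yu (2022) use responses that are stable over a rollout. Shirani and Bayati (2024) model the dynamics. De Paula, Rasul and Souza (2025) and Gleich, Laber and Volfovsky (2026) learn the network within an outcome model. The design-based minimax theories of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) let the analyst use the network. The latter paper also treats membership that is unavailable at the design stage.

This leaves a basic question. When nothing but the hidden membership persists over time, do more units help at all? There is reason to doubt it. Population-wide shocks obscure every comparison between periods, and the effect on one unit may be too weak to reveal its peers.

We show that more units do help, and we determine by how much. In a long experiment, $G$ hidden centers are worth $G^{1/4}$ known centers, up to logarithms. The upper bound needs no linearity, stationarity, factor structure or independence across units. We also show that the gain disappears if the design frequently re-randomizes all units, or if the centers themselves are frequently re-formed.

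The mechanism is easiest to see for pairs. Split the population into two random cohorts. A unit's only peer lies in one of them, so the product of the unit's responses to the two cohorts is zero. The product of the two *estimated* responses is therefore a control variate with mean zero. Its leading fluctuation is an effect times a shock. Where effects are appreciable, it can be weighted to cancel the shocks. Where they are not, the estimate can be shrunk to zero. We combine these two corrections by the approachability argument of Blackwell (1956).

Identification from higher moments goes back to Geary (1942), and Graham (2008) used variances to identify social interactions. Our sparse rounding is a standard covering device (see Zhang, 2002). Our lower bound belongs to the moment-matching tradition of Lepski, Nemirovski and Spokoiny (1999).

Section 2 sets out the model and the design. Section 3 gives the estimator and the minimax rate. Section 4 explains when the gain is lost, and Section 5 concludes. All proofs are in the Supplementary Material.

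## 2 Framework and notation

### 2.1 Notation and assumptions

Let $Z_{i,t}\in\{0,1\}$ be the treatment of unit $i\in[N]$ in period $t\in[T]$, and let $Y_{i,t}(\mathbf Z)$ be its potential outcome. Potential outcomes are fixed. The integers $m\ge0$ and $d\ge1$ are known, and $T\ge2(m+1)$.

**Assumption 1 (Hidden peers).** Each unit $i$ has an unobserved set $\mathcal N_i\subset[N]\setminus\{i\}$ of $d$ peers, which is the same in all periods. Each unit is a peer of at most $d$ others.

The leading case is that of *hidden centers*. The population is partitioned into centers of size $d+1$, and a unit's peers are the other members of its center.

**Assumption 2 (Carryover and stratified interference).** $Y_{i,t}(\mathbf Z)$ depends on $\mathbf Z$ only through $Z_{i,t'}$ and $\sum_{j\in\mathcal N_i}Z_{j,t'}$ for $t-m\le t'\le t$.

**Assumption 3 (Bounded potential outcomes).** $|Y_{i,t}(\mathbf Z)|\le1$.

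For hidden centers, these are the multi-center assumptions of Yu, Ma and Liu (2025), with realized proportions in place of expected ones.

We write $\ell=\log(NT)$. Positive constants $c,C$ depend only on $d$, and in lower bounds also on the probabilities $q_1,q_2$ below. The symbol $\circ$ is the entrywise product, and $\|v\|_Q^2=v^\top Qv$.

### 2.2 Causal effects

Let $\bar Y_{i,t}(q,z)$ be the mean outcome when, throughout $[t-m,t]$, unit $i$ has status $z$ and each peer keeps an independent Bernoulli$(q)$ status. For fixed $q_1\ne q_2$ in $[0,1]$, the spillover effects are
$$\tau^s(z)=\frac1{N(T-m)}\sum_{i=1}^N\sum_{t=m+1}^T\{\bar Y_{i,t}(q_1,z)-\bar Y_{i,t}(q_2,z)\},\qquad z=0,1 .$$
A design $\mathcal D$ is any distribution of $\mathbf Z$. An estimator is any function of the observed outcomes and the experimenter's random draws. Neither may use the peer sets. Define
$$\mathcal R(\mathcal D)=\inf_{\hat\tau}\ \sup\ \sum_{z=0}^1E\{\hat\tau^s(z)-\tau^s(z)\}^2,\qquad \mathcal R^*=\inf_{\mathcal D}\mathcal R(\mathcal D).$$
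The supremum is over all peer sets and potential outcomes satisfying Assumptions 1–3.

### 2.3 Assignment mechanism

A *two-stage design* fixes decision points. At each one it draws a common treated probability, then draws all statuses independently with that probability, and holds them until the next decision point.

Our *cohort design* instead keeps some unit-level randomness for the whole experiment. Divide time into $n=\lceil T/(m+1)\rceil$ blocks of length $m+1$, the last possibly shorter, and add a fictitious block $0$. Treatment is constant within blocks. Let $X_{j,b}\in\{\pm1\}^2$ record the values of $2Z_j-1$ in blocks $b-1$ and $b$. Put
$$M=\min\{N,\lfloor\sqrt n\rfloor\},\qquad \lambda=M^{1/4}.$$

**Cohorts.** Draw independent uniform vectors $\eta^1,\eta^2\in\{\pm1\}^N$. Set $\eta^3=\eta^1\circ\eta^2$ and $\eta^0=\mathbf 1$.

**Probes.** Toss a fair coin $o_b\in\{0,1\}$ for every integer $b$. Block $b\in[n]$ is a *probe* if $(o_{b-1},o_b)=(0,1)$. It is *plain* if $o_{b-1}=o_b=o_{b+1}=0$. Probes are never adjacent.

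**Treatment status.** For each probe, draw $p_b$ uniformly from $\{0,1,2,3\}$ and $\xi_b$ uniformly from $[-1/4,1/4]^3$. Independently across units, assign blocks $b-1$ and $b$ by
$$\Pr\{X_{j,b}=(x_1,x_2)\}=\tfrac14\{1+\eta_j^{p_b}(\xi_{b1}x_1+\xi_{b2}x_2+\xi_{b3}x_1x_2)\}.$$
Assign all remaining blocks by independent fair coins.

We call $(\eta,o,p,\xi)$ the *schedule*. Given the schedule, units are independent, and the law $\mathrm{pr}_{j,b}$ of $X_{j,b}$ is known and at least $1/16$ everywhere. It is uniform on plain blocks.

## 3 Minimax optimal design

### 3.1 Causal effect estimators

Fix $z$ and put $x_z=(2z-1,2z-1)$. Let $Y_{i,b}$ be $(m+1)^{-1}$ times the sum of $Y_{i,t}$ over the periods $t>m$ of block $b$. It is a function of $X_b=(X_{j,b})_j$. Set
$$\tilde Y_{i,b}=Y_{i,b}\,1\{X_{i,b}=x_z\}/\mathrm{pr}_{i,b}(x_z).$$

A *character* $\chi(X_b)$ is a product, over a set of units called its support, of one of $x_1,x_2,x_1x_2$ for each unit. Its *type* $\mathbf k=(k_1,k_2,k_3)$ counts the three choices, and $k=k_1+k_2+k_3$.

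With $X_{i,b}=x_z$, expand $Y_{i,b}$ in characters supported on $\mathcal N_i$. By Assumption 2, characters of the same type have the same coefficient. Let $\alpha_{i,b}$ be the constant term, and let $\beta_{i,\mathbf k,b}$ be the sum of the coefficients of type $\mathbf k\neq0$. Write $c_k=\binom dk$, and let $e_{i,k}(\eta)$ be the $k$th elementary symmetric polynomial in $(\eta_j)_{j\in\mathcal N_i}$. At a probe,
$$E(\tilde Y_{i,b}\mid\text{schedule})=\alpha_{i,b}+\sum_{\mathbf k}\beta_{i,\mathbf k,b}\,\xi_b^{\mathbf k}\,e_{i,k}(\eta^{p_b})/c_k. \tag{1}$$
Moreover,
$$\tau^s(z)=\frac{m+1}{N(T-m)}\sum_{i,b,\mathbf k}\{(2q_1-1)^{k_1+k_2}-(2q_2-1)^{k_1+k_2}\}\beta_{i,\mathbf k,b}. \tag{2}$$

Color the integers red or blue by independent fair coins. We estimate the red blocks' contribution to (2) in five steps, repeat with the colors exchanged, and add the results. The constants $C_1,C_2$ below are sufficiently large.

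**Step 1: Units whose peers can be found.** The *pilot* consists of the plain blocks with no red integer within distance two. Each block belongs to it with probability $2^{-8}$. Write $\mathbb A(y)=2^8n^{-1}\sum_{b\in\text{pilot}}y_b$ and $\varepsilon=C_1\sqrt{\ell/n}$. Flag a unit $j\ne i$ for $i$ if either of the following holds.

- $|\mathbb A(\tilde Y_i\chi)|>\varepsilon$ for some $\chi$ whose support contains $j$ and has size at most $d$.
- For more than $d+1$ units $i'$, $|\mathbb A(\tilde Y_i\tilde Y_{i'}\chi)|>\varepsilon$ for some $\chi$ whose support contains $j$ and has size at most $2d$.

Call $i$ *located* if exactly $d$ units are flagged for it, and take them as its peers. Let $\nu_q$ put mass $q$ on $(1,1)$ and $1-q$ on $(-1,-1)$. For a located unit, estimate the sum over red $b$ and all $\mathbf k$ in (2) by the Horvitz–Thompson statistic
$$\sum_{b\text{ red}}\tilde Y_{i,b}\,\frac{\prod_j\nu_{q_1}(X_{j,b})-\prod_j\nu_{q_2}(X_{j,b})}{\prod_j\mathrm{pr}_{j,b}(X_{j,b})}, \tag{3}$$
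where $j$ runs over the flagged units.

Split the other units into at most $\lceil N/M\rceil$ groups of size at most $M$. Fix a group and a type $\mathbf k$. From now on vectors are indexed by this group, and $\beta_b=(\beta_{i,\mathbf k,b})_i$. It remains to estimate
$$\Theta=n^{-1/2}\sum_{b\text{ red}}\langle\mathbf 1,\beta_b\rangle .$$
Define
$$\Gamma=\{I+\mathbf 1\mathbf 1^\top+\mathbb A(\tilde Y\tilde Y^\top)\}/(2+2^{12}),\qquad \mathcal B=\{\Gamma^{1/2}y:\|y\|\le1\}.$$
Then $\Gamma_{ii}\le1$. Let $\Pi_x$ project onto the eigenspaces of $\Gamma$ with eigenvalue at least $M/x$, and put $\Pi=\Pi_{\lambda^2}$.

**Step 2: Measurements.** Choose a polynomial $P$ with $E\{P(\xi_b)\xi_b^{\mathbf k'}\}=1\{\mathbf k'=\mathbf k\}$ for all $\mathbf k'$ of total degree at most $d$, including $\mathbf k'=0$. For each red probe, set
$$s_{b,0}=4\cdot1\{p_b=0\}P(\xi_b)\tilde Y_b,\qquad s_{b,p}=4\sqrt{c_k}\,1\{p_b=p\}P(\xi_b)\tilde Y_b\quad(p=1,2,3).$$
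Give the red probes independent roles. The roles $\mathsf A,\mathsf B,\mathsf C$ have probability $1/4$ each, and the roles $1,\dots,M$ have probability $1/(4M)$ each. For a role or set of roles $\mathsf F$, define
$$V_p^{\mathsf F}=\frac{4}{\Pr(\mathsf F)\sqrt n}\sum_{b\text{ with role in }\mathsf F}s_{b,p}.$$
If $\lambda<2^{10}$, stop and report $\hat\Theta=\langle\mathbf 1,V_0^{\mathsf A}\rangle$.

**Step 3: Instruments.** A *level* is a power of two $h\in[\lambda^{-1/2},1]$. To round $w\in\mathcal B$ at level $h$, put $\delta=h\lambda^{-1/2}$ and start from $w'=0$. While some coordinate has $|w_i-w_i'|>\delta$, add $\delta\,\mathrm{sign}(w_i-w'_i)$ times column $i$ of $\Gamma$ to $w'$. Call any resulting pair $(h,w')$ a *candidate*. For a candidate, define
$$U=\{i:h/2\le w_i'\le3h\},\qquad u_i=h/w_i'\quad(i\in U),$$
$$W=\big[I+\lambda^{-1}\{\Gamma+(uu^\top)\circ\Gamma\circ\Gamma\}_{U\times U}\big]^{-1},\qquad f_p=WV_p^{\mathsf C}\quad(p=0,1).$$
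These objects are extended by zero outside $U$.

**Step 4: Balancing.** Start from the vector $S_0=0$ and the scalar $\Lambda_0=0$. Write $\Phi_r^2=\|S_r\|_\Gamma^2+(\Lambda_r)_+^2$. In round $r=1,\dots,M$, put
$$w=\Gamma S_{r-1}/\Phi_{r-1},\qquad \mu=(\Lambda_{r-1})_+/\Phi_{r-1},$$
with $0/0=0$. Round $w$ at every level $h\ge2\mu$. Summing over these candidates, set
$$\sigma_r=8\sum_hu,\qquad \iota_{p,r}=8\sum_hu\circ f_p,$$
$$S_r=S_{r-1}+\mathbf 1-\sigma_r-\omega(\iota_{1,r}\circ V_1^r-\iota_{0,r}\circ V_0^r),$$
$$\Lambda_r=\Lambda_{r-1}-4M+8\sum_h\{|U|+\omega\langle f_1,V_1^r\rangle-\omega\langle f_0,V_0^r\rangle\}.$$
Here $\omega=\lambda/(C_2\ell)^{C_2}$. The vector $S_r$ tracks the remaining exposure to shocks. The scalar $\Lambda_r$ controls the bias from shrinkage.

**Step 5: Estimation.** Let bars denote averages over rounds, and put $\tilde V_1^{\mathsf F}=(I-\Pi)V_1^{\mathsf F}$. Define
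$$\mathcal C=\langle\bar\iota_1,\ \tilde V_1^{\mathsf A}\circ V_0^{\mathsf B}+V_0^{\mathsf A}\circ\tilde V_1^{\mathsf B}-2\sqrt{c_k}\,V_2^{\mathsf A}\circ V_3^{\mathsf B}\rangle-\langle\bar\iota_0,\ V_0^{\mathsf A}\circ V_0^{\mathsf B}-V_2^{\mathsf A}\circ V_2^{\mathsf B}\rangle,$$
$$\hat\Theta=\tfrac12\langle\mathbf 1-\bar\sigma,V_0^{\mathsf A}+V_0^{\mathsf B}\rangle-\tfrac12\omega\,\mathcal C .$$
Substituting (3) and the quantities $\sqrt n\,\hat\Theta$ in (2) gives $\hat\tau^s(z)$.

### 3.2 Minimax optimal design

**Theorem 1 (Risk of the cohort design).** Under Assumptions 1–3, the cohort design and the estimator above satisfy
$$\sum_{z=0}^1E\{\hat\tau^s(z)-\tau^s(z)\}^2\le C\ell^{C}\,\frac{m+1}{T}\,\max\Big\{N^{-1/4},\Big(\frac{m+1}T\Big)^{1/8}\Big\}.$$
For fixed $d$, the estimator needs a number of arithmetic and matrix operations polynomial in $NT$.

**Theorem 2 (Lower bound for all designs and estimators).** If $N\ge C$ is a multiple of $d+1$, then
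$$\mathcal R^*\ge c\,\ell^{-5/4}\,\frac{m+1}{T\,N^{1/4}}.$$
The bound holds even if the peer sets are known to form hidden centers.

**Corollary 1 (Minimax rate).** If in addition $T\ge(m+1)N^2$, then
$$c\,\ell^{-5/4}\,\frac{m+1}{TN^{1/4}}\ \le\ \mathcal R^*\ \le\ C\ell^C\,\frac{m+1}{TN^{1/4}},$$
both for hidden centers and for all networks allowed by Assumption 1.

The exponent has a short explanation. Suppose the average effect is $\delta/\sqrt n$. A population-wide shock hides its sign from first moments. Time-varying effects can then be arranged so that the sign first appears in a third moment, of size $\delta^3$, of totals over about $\delta^{-2}$ units that share a further shock. There are about $N\delta^2$ such totals. The sign is therefore detectable only when $N\delta^2\cdot\delta^6$ is at least of order one.

## 4 The role of persistence

The gain in Theorem 1 uses the persistence of both the cohorts and the peers.

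**Theorem 3.** Let $N\ge C$ be a multiple of $d+1$. The following bounds hold already for hidden centers.

1. Let $\mathcal D$ be a two-stage design whose intervals have length at most $\kappa(m+1)$, for an integer $\kappa$ with $\kappa(m+1)\le T-m$. Then $\mathcal R(\mathcal D)\ge c(m+1)/(\kappa T)$.
2. If the centers may be re-formed every $m+1$ periods, the minimax risk over all designs is at least $c(m+1)/T$.
3. With fixed centers, $\mathcal R^*\ge c\{(m+1)/T\}^2$, however large $N$ is.

Part 1 applies with $\kappa=2$ to the four designs compared by Yu, Ma and Liu (2025), when they are run on the whole population. In the range of Corollary 1, their risk exceeds the minimax risk by a factor of at least $N^{1/4}$, up to logarithms. A better estimator cannot remove this factor.

## 5 Conclusion

A fixed but unobserved interference structure is enough to beat the single-center rate, with no model for the outcomes. In long experiments the gain is the fourth root of the population size.

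The results have limits. The bounds are shown to match only for $T\ge(m+1)N^2$, and the exact rate for shorter experiments remains open. The lower bounds do not cover designs that adapt to observed outcomes. The number of peers is known and fixed. The constants and logarithmic factors are large and have not been optimized, so the theorems concern rates, and we make no claim about performance in small samples.

# Supplementary Material

Sections A–C prove Theorem 1. Sections D and E prove Theorems 2 and 3. Corollary 1 follows directly from Theorems 1 and 2.

## A Preliminary lemmas

Write $a\lesssim a'$ if $a\le(C\ell)^Ca'$, using the semidefinite order for matrices. An event is *negligible* if its probability is at most $(NT)^{-C'}$, where $C'$ can be made as large as needed by enlarging the constants. Every quantity in the estimator is bounded by a fixed power of $NT$ that does not depend on $C_1,C_2$. Negligible events can therefore be ignored in second-moment bounds.

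A random vector $\zeta$ has *proxy* $Q$ if $Ee^{\langle v,\zeta\rangle}\le e^{\|v\|_Q^2/2}$ for all $v$. It then has mean zero and covariance at most $Q$. By Hölder's inequality, proxies add, up to a constant, over any bounded number of summands.

Call $\zeta$ *local* if each $\zeta_i$ is a mean-zero function of independent variables indexed by $\mathcal N_i\cup\{i\}$.

**Lemma S1.** (a) A local vector with $|\zeta_i|\le1$ has proxy $CI$.

(b) If $\zeta$ has proxy $I$ and $Q\succeq0$, then $\|\zeta\|_Q^2\le2\operatorname{tr}Q+3y\|Q\|$ with probability at least $1-e^{-y}$.

(c) If $\zeta$ has proxy $I$ and $x\ge1$, then for any constant $C$, with probability at least $1-2e^{-C\ell x}$,
$$\|\Pi_x\zeta\|\lesssim\sqrt x,\qquad \|(I-\Pi_x)\zeta\|_\Gamma\lesssim\sqrt M .$$
On this event, $|\langle v,\zeta\rangle|\lesssim\|v\|\sqrt x+\sqrt M$ for every $v\in\mathcal B$.

*Proof.* (a) Changing variable $j$ changes $\langle v,\zeta\rangle$ by at most $2\sum_{i:j\in\mathcal N_i\cup\{i\}}|v_i|$. The squares of these bounds sum to at most $4(d+1)^2\|v\|^2$. Apply the bounded-differences bound for moment generating functions.

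(b) Hsu, Kakade and Zhang (2012) prove the bound $\operatorname{tr}Q+2\sqrt{y\operatorname{tr}Q^2}+2y\|Q\|$ with this probability. Use $\operatorname{tr}Q^2\le\|Q\|\operatorname{tr}Q$.

(c) Apply (b) to $\Pi_x$, whose rank is at most $x$. Apply it also to $(I-\Pi_x)\Gamma$, whose trace is at most $M$ and whose norm is at most $M/x$. ∎

**Lemma S2 (Pilot).** Outside a negligible event, every flagged unit is a true peer. In addition, for every group and every type,
$$\Big\|n^{-1/2}\sum_{b=1}^n\beta_b\Big\|_\infty\lesssim1,\qquad \frac1n\sum_{b=1}^n\beta_b\beta_b^\top\lesssim I,\qquad \frac1n\sum_{b=1}^n\alpha_b\alpha_b^\top\lesssim\Gamma. \tag{S1}$$

*Proof.* The summands of a pilot average, including the pilot indicators, are bounded. They are independent within each residue class modulo five. There are at most $N^C$ averages, counting the entries of $\mathbb A(\tilde Y\tilde Y^\top)$. By Hoeffding's inequality, all are within $\varepsilon$ of their means outside a negligible event. Each mean is the average, over all $n$ blocks, of the corresponding expectation under uniform assignment.

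Let $j\notin\mathcal N_i\cup\{i\}$ belong to the support of $\chi$. Then $\tilde Y_i\chi$ has mean zero. So does $\tilde Y_i\tilde Y_{i'}\chi$, except for the at most $d+1$ units with $j\in\mathcal N_{i'}\cup\{i'\}$. Thus $j$ is not flagged.

An unlocated unit $i$ therefore has an unflagged peer $j$. Choose a character $\chi$ of type $\mathbf k$ on $\mathcal N_i$ whose support contains $j$. Its coefficient is a fixed multiple of $\beta_{i,\mathbf k,b}$. The first flagging rule now gives the first bound.

For all but $C$ units $i'$, the sets $\mathcal N_i\cup\{i\}$ and $\mathcal N_{i'}\cup\{i'\}$ are disjoint. For such a unit, take $\chi'$ of type $\mathbf k$ on $\mathcal N_{i'}$. Then $E(\tilde Y_{i,b}\tilde Y_{i',b}\chi\chi')$ is a fixed multiple of $\beta_{i,\mathbf k,b}\beta_{i',\mathbf k,b}$. By the second flagging rule, each row of $n^{-1}\sum_b\beta_b\beta_b^\top$ has at most $C$ entries exceeding $C\varepsilon$ in absolute value. All entries are bounded, so the norm is at most $C+CM\varepsilon\lesssim1$.

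Finally, $E\tilde Y_b\tilde Y_b^\top\succeq\alpha_b\alpha_b^\top$ under uniform assignment. The error of $\mathbb A(\tilde Y\tilde Y^\top)$ has norm at most $M\varepsilon\lesssim1$. This gives the last bound. ∎

From now on, condition on the coloring and on a pilot for which Lemma S2 holds. Because the pilot is separated from the red blocks, this does not change the law of the cohorts, of the set of red probes, or of the draws at those probes.

Put $H_0=\mathbf 1$ and $H_p=(e_{i,k}(\eta^p)/\sqrt{c_k})_i$ for $p\ge1$, and abbreviate $H=H_1$. For $p\ge1$ these vectors are bounded and local. Orthogonality of sign products gives
$$E(H_p\circ H_p)=\mathbf 1,\qquad \sqrt{c_k}\,E(H_2\circ H_3\mid\eta^1)=H. \tag{S2}$$
Define
$$\theta^{\mathsf F}=\frac4{\Pr(\mathsf F)\sqrt n}\sum_{b\text{ with role in }\mathsf F}\beta_b,\qquad \theta_r=\theta^{\{r,\dots,M,\mathsf A,\mathsf B\}}.$$
Let $\mathcal F_r$ be generated by $\eta^1$, the set of red probes, and the identities, roles and scores $s_{b,0},s_{b,1}$ of the probes with roles $\mathsf C,1,\dots,r-1$. The candidates and instruments of round $r$, and $\theta_r$, are $\mathcal F_r$-measurable. None of this information involves $\eta^2$.

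**Lemma S3 (Measurements).** Let $\mathsf F\in\{\mathsf A,\mathsf B,\mathsf C\}$.

(a) Given the probes, roles and cohorts, $V_p^{\mathsf F}=\theta^{\mathsf F}\circ H_p+g_p^{\mathsf F}$, where $g_p^{\mathsf F}$ has proxy $\lesssim\Gamma$. Errors belonging to different roles are independent.

(b) Outside a negligible event, $\|\theta^{\mathsf F}\|_\infty$, $\|\theta_r\|_\infty$ and $\|V^{\mathsf F}_p\|_\infty$ are all $\lesssim1$.

(c) Given the probes, $\theta^{\mathsf C}-\theta_r$ has proxy $\lesssim I$. Given $\mathcal F_r$, so do $\theta^{\mathsf A}-\theta_r$ and $\theta^{\mathsf B}-\theta_r$. Also $E(\langle\mathbf 1,\theta^{\mathsf F}\rangle-\Theta)^2\lesssim M$.

(d) Given $\mathcal F_r$, for $p=0,1$, the vector $V_p^r$ has mean $\theta_r\circ H_p$ and covariance $\lesssim M\Gamma$.

*Proof.* (a) By (1), $s_{b,p}-\beta_b\circ H_p$ is a sum of three kinds of terms. The first is bounded and local given the schedule. The second is a bounded centered scalar times $\alpha_b$. The third is, for each type $\mathbf k'$, a bounded centered scalar times $(\beta_{i,\mathbf k',b}e_{i,k'}(\eta^p))_i$. Probes are conditionally independent. Sum their proxies, and use (S1) and $I\lesssim\Gamma$.

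(b) Before any conditioning, each coordinate of $\theta^{\mathsf F}$ or $\theta_r$ is a sum of 1-dependent terms bounded by $C/\sqrt n$. Its mean is $(2\sqrt n)^{-1}\sum_b\beta_{i,\mathbf k,b}$. Apply Hoeffding's inequality to all $N$ units, and then use (S1) and (a).

(c) The first two statements concern centered sums of the vectors $\beta_b/\sqrt n$ with independent bounded coefficients. In the last statement the coefficients are 1-dependent. In each case use (S1).

(d) Given $\mathcal F_r$, the remaining probes take role $r$ independently, each with probability $\{4M\Pr(\{r,\dots,M,\mathsf A,\mathsf B\})\}^{-1}$. This gives the mean. The covariance is at most $CMn^{-1}\sum_bE(s_{b,p}s_{b,p}^\top\mid\eta^1)\lesssim M\Gamma$. ∎

## B Properties of the instruments

Assume $\lambda\ge2^{10}$. In the rounding procedure write $w=\Gamma^{1/2}y$ and $w'=\Gamma^{1/2}y'$, where each step adds a multiple of a column of $\Gamma^{1/2}$ to $y'$. Since $\Gamma_{ii}\le1$, each step lowers $\|y-y'\|^2$ by at least $\delta^2$. The procedure therefore stops within $x_h=\lambda/h^2\le\lambda^2$ steps. It follows that there are at most $(2M+1)^{x_h}$ candidates of level $h$, and that
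$$w-w'\in\mathcal B,\qquad \|w-w'\|_\infty\le h\lambda^{-1/2}. \tag{S3}$$

For a candidate, let $K=I-W$ on $U$, extended by zero. Since $1/3\le u_i\le2$ on $U$, the definition of $W$ gives
$$0\preceq K\preceq I,\qquad \operatorname{tr}K\le5|U|/\lambda,\qquad W\{\Gamma+(uu^\top)\circ\Gamma\circ\Gamma\}W=\lambda WK\preceq\lambda K. \tag{S4}$$
Note that $\sqrt{\lambda M}=\lambda^{5/2}$ and $\mathbf 1\mathbf 1^\top\lesssim\Gamma\circ\Gamma$. Hence (S4) and Lemma S3(b) give, for every candidate,
$$\|f_p\|\lesssim\sqrt M,\qquad \|f_p\|_\Gamma+\|u\circ f_p\|_{\Gamma\circ\Gamma}\lesssim\lambda^{5/2},\qquad \|Wu\|\lesssim\sqrt\lambda. \tag{S5}$$

Put $\varphi=H\circ f_1-f_0$. The next lemma shows that its inner product with the effects is close to a nonnegative quadratic form, uniformly over candidates.

**Lemma S4.** Outside a negligible event, the following hold for all candidates and all $r$. Write $a=\|\theta_r\|_K$ and $\rho^2=|U|/\lambda+\lambda^2/h^2$.

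(a) $|\langle\theta_r,\varphi\rangle-a^2|\lesssim\rho^2+a\rho$.

(b) If $v\in\mathcal B$ and $\|v\|_\infty\le h\lambda^{-1/2}$, then $|\langle v,u\circ\theta_r\circ\varphi\rangle|\lesssim h(\rho^2+a\rho)+\lambda^{5/2}$.

(c) For $\mathsf F\in\{\mathsf A,\mathsf B\}$,
$$\|\Pi(\theta^{\mathsf F}\circ u\circ f_1)\|\lesssim\lambda^{3/2},\qquad \|(I-\Pi)(\theta^{\mathsf F}\circ u\circ f_1)\|_\Gamma\lesssim\lambda^{5/2},\qquad \|\Pi(\theta^{\mathsf F}\circ H)\|\lesssim\lambda .$$

The implied factors do not depend on $C_2$.

*Proof.* Fix a candidate and $r$, and write $x=x_h$ and $\theta=\theta_r$. We use each tail bound with failure probability $e^{-C\ell x}$ or smaller. A union bound over candidates, levels and rounds then applies. Note that $\rho^2=|U|/\lambda+\lambda x$.

Lemmas S1(b) and S3(c) give $\|\theta^{\mathsf C}-\theta\|_K\lesssim\rho$. Now condition on probes and roles for which the bounds on $\theta^{\mathsf F}$ and $\theta_r$ in Lemma S3(b) hold. Lemma S1(a,b) gives
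$$\|\theta\circ H\|_K+\|\theta^{\mathsf C}\circ H\|_K\lesssim\rho .$$
On $U$ we have
$$\varphi=K\theta^{\mathsf C}-H\circ K(\theta^{\mathsf C}\circ H)+\theta^{\mathsf C}\circ(H\circ H-\mathbf 1)+H\circ Wg_1^{\mathsf C}-Wg_0^{\mathsf C}. \tag{S6}$$

(a) Take the inner product of each term with $\theta$.

- The first differs from $a^2$ by $\lesssim a\rho$.
- The second has absolute value $\lesssim\rho^2$.
- The third vector is local by (S2), so it contributes $\lesssim\sqrt{|U|x}\le\rho^2$.
- Given the cohorts, (S4) shows that the fourth inner product has proxy $\lesssim\lambda\|\theta\circ H\|_K^2$. It contributes $\lesssim\rho\sqrt{\lambda x}\le\rho^2$.
- In the same way the fifth has proxy $\lesssim\lambda a^2$, and it contributes $\lesssim a\rho$.

(b) Since $\|Ky\|\le\|y\|_K$, the first two terms of (S6) have Euclidean norm $\lesssim a+\rho$. Also $\|v\circ u\circ\theta\|\lesssim h\sqrt{|U|/\lambda}\le h\rho$. These terms therefore contribute $\lesssim h\rho(a+\rho)$.

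The sum of the other three terms, multiplied entrywise by $u\circ\theta$, has proxy $\lesssim\lambda I$. We have $\|v\|\sqrt x\le\sqrt M$. By Lemma S1(c), this sum contributes $\lesssim\sqrt{\lambda M}$, simultaneously for all such $v$.

(c) The vector $\theta^{\mathsf F}\circ u\circ f_1$ has proxy $\lesssim\lambda I$, and $\theta^{\mathsf F}\circ H$ has proxy $\lesssim I$. Apply Lemma S1(c) with $\lambda^2$ in place of $x$. ∎

## C Proof of Theorem 1

Put $\psi_r=H\circ\iota_{1,r}-\iota_{0,r}=8\sum_hu\circ\varphi$, and let $\bar\psi$ be its average over rounds.

**Lemma S5 (Balance).** For $\mathsf F\in\{\mathsf A,\mathsf B\}$,
$$E\|\mathbf 1-\bar\sigma-\omega\theta^{\mathsf F}\circ\bar\psi\|_\Gamma^2\lesssim\lambda^7,\qquad E\langle\bar\sigma,\theta^{\mathsf F}\rangle^2\lesssim\lambda^7 .$$

*Proof.* *Drift.* Choose $L\lesssim1$, with $L\ge1$, so that the bounds in Lemma S4(a) and (b) are at most $a^2/8+L\rho^2$ and $h(a^2/8+L\rho^2)+L\lambda^{5/2}$, respectively. Choose $C_2$ so that $\omega\le\lambda/(16L)$.

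For a candidate used in round $r$, set $D=|U|+\omega\langle\theta_r,\varphi\rangle$. Then
$$D\ge\tfrac{15}{16}|U|+\tfrac78\omega a^2-\lambda^3/h^2. \tag{S7}$$
Because $w_i'u_i=h$ on $U$, we have $\langle w',u+\omega u\circ\theta_r\circ\varphi\rangle=hD$. By (S3), Lemma S4(b) and $\lambda^3/h\le\lambda^{7/2}$, replacing $w'$ by $w$ changes this by at most
$$h|U|/8+h\omega a^2/8+2\lambda^{7/2}.$$
Since $h/2\le h-\mu\le h$, inequality (S7) yields
$$\langle w,u+\omega u\circ\theta_r\circ\varphi\rangle-\mu D\ge h|U|/4-3\lambda^{7/2}. \tag{S8}$$

If $w_i\in[h,2h]$ and level $h$ is used, then $i$ belongs to the set $U$ of that level. As $\|w\|_\infty\le1$, it follows that
$$\langle w,\mathbf 1\rangle\le\sum_h2h|U|+(4\mu+2\lambda^{-1/2})M .$$
Let $\Delta S$ and $\Delta\Lambda$ be the increments in round $r$. By Lemma S3(d), their conditional means are $\mathbf 1-\sigma_r-\omega\theta_r\circ\psi_r$ and $8\sum_hD-4M$. Multiply (S8) by eight, sum over the $\lesssim1$ levels, and subtract from the last display. Outside a negligible event,
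$$E(\langle w,\Delta S\rangle+\mu\Delta\Lambda\mid\mathcal F_r)\le\gamma,\qquad\text{for a constant }0<\gamma\lesssim\lambda^{7/2}.$$

*Fluctuation.* By (S5), the two conditional means have size $\lesssim\lambda M$, in $\|\cdot\|_\Gamma$ and absolute value respectively.

If $g$ is centered with covariance $\lesssim M\Gamma$, the Schur product theorem gives $E\|y\circ g\|_\Gamma^2\lesssim M\|y\|^2_{\Gamma\circ\Gamma}$. By Lemma S3(d) and (S5), the centered increments therefore have second moment $\lesssim\omega^2M\lambda^5\le M\lambda^7$. They are martingale differences, so their averages over the $M$ rounds have second moment $\lesssim\lambda^7$.

The full increments have second moment at most some $\gamma'\lesssim M\lambda^7$. Moreover,
$$\Phi_r^2\le\Phi_{r-1}^2+2\Phi_{r-1}(\langle w,\Delta S\rangle+\mu\Delta\Lambda)+\|\Delta S\|_\Gamma^2+(\Delta\Lambda)^2 .$$
Absorbing negligible events into $\gamma'$, we get $E\Phi_r^2\le E\Phi_{r-1}^2+2\gamma(E\Phi_{r-1}^2)^{1/2}+\gamma'$. By induction, $(E\Phi_r^2)^{1/2}\le r\gamma+\sqrt{r\gamma'}$. Hence
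$$E(\Phi_M/M)^2\lesssim\lambda^7. \tag{S9}$$

*First claim.* By (S9) and the martingale bound, the average over rounds of $\mathbf 1-\sigma_r-\omega\theta_r\circ\psi_r$ has expected squared $\Gamma$-norm $\lesssim\lambda^7$. By Lemma S3(c),
$$E\|(\theta^{\mathsf F}-\theta_r)\circ\psi_r\|_\Gamma^2\lesssim E\|\psi_r\|^2\lesssim M .$$
Since $\omega^2M\le\lambda^6$, Minkowski's inequality gives the claim.

*Second claim.* For each candidate, (S5) gives
$$|\langle u,\theta_r\rangle|\le\|u\|a+\|Wu\|\,\|\theta_r\|\lesssim\lambda^{-1/2}(|U|+\omega a^2)+\lambda^{5/2}.$$
By (S7) and $\lambda^3/h^2\le M$, we have $|U|+\omega a^2\le2(D+M)$.

The average over rounds of $8\sum_hD$ equals $4M+\Lambda_M/M$ minus a martingale average. By (S9), its positive part has second moment $\lesssim M^2$. Thus the average of $|\langle\sigma_r,\theta_r\rangle|$ has second moment $\lesssim M^2/\lambda=\lambda^7$. Finally, $E\langle\sigma_r,\theta^{\mathsf F}-\theta_r\rangle^2\lesssim M$ by Lemma S3(c). ∎

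**Lemma S6 (Control variate).** We have
$$\mathcal C=\langle\theta^{\mathsf A}\circ\bar\psi,g_0^{\mathsf B}\rangle+\langle\theta^{\mathsf B}\circ\bar\psi,g_0^{\mathsf A}\rangle+\mathrm{Rem},\qquad E\,\mathrm{Rem}^2\lesssim\lambda^5 .$$

*Proof.* Condition on $\mathcal F_{M+1}$ and on all roles. The instruments are then fixed, while $\eta^2$ remains uniform. The bounds on $u\circ f_p$ in (S5) and Lemma S4(c) pass to $\bar\iota_p$ by the triangle inequality.

Substitute $V_p^{\mathsf F}=\theta^{\mathsf F}\circ H_p+g_p^{\mathsf F}$ in $\mathcal C$ and expand. Up to constant factors and the exchange of $\mathsf A$ with $\mathsf B$, the remainder consists of the following terms.

1. The terms $\langle\bar\iota_1\circ\theta^{\mathsf A}\circ\theta^{\mathsf B},H-\sqrt{c_k}H_2\circ H_3\rangle$ and $\langle\bar\iota_0\circ\theta^{\mathsf A}\circ\theta^{\mathsf B},\mathbf 1-H_2\circ H_2\rangle$. By (S2), the right-hand vectors are local in $\eta^2$. The second moments are $\lesssim M$.

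2. The term $\langle\theta^{\mathsf B}\circ\bar\iota_1,\Pi(\theta^{\mathsf A}\circ H)\rangle$. Its absolute value is $\lesssim\lambda^{3/2}\lambda$, by Lemma S4(c).

3. The term $\langle(I-\Pi)(\theta^{\mathsf B}\circ\bar\iota_1),g_1^{\mathsf A}\rangle$. Its second moment is $\lesssim\lambda^5$, by Lemma S4(c).

4. The term $\langle\bar\iota_1\circ y,g_0^{\mathsf B}\rangle$, where $y=\Pi(\theta^{\mathsf A}\circ H)$. Here $\|y\|\lesssim\lambda$ and $\Gamma\succeq\lambda^2\Pi$, so $yy^\top\lesssim\Gamma$. The second moment is $\lesssim\|\bar\iota_1\|^2_{\Gamma\circ\Gamma}\lesssim\lambda^5$.

5. Terms $\langle\bar\iota_j\circ\theta^{\mathsf A}\circ H_p,g_{p'}^{\mathsf B}\rangle$ with $p,p'\in\{2,3\}$. Since $H_p$ is local given $\eta^1$, the second moments are $\lesssim E\|\bar\iota_j\circ\theta^{\mathsf A}\circ H_p\|_\Gamma^2\lesssim\|\bar\iota_j\|^2\lesssim M$.

6. Terms $\langle\bar\iota_j,g\circ g'\rangle$, where $g$ and $g'$ are errors from roles $\mathsf A$ and $\mathsf B$, one possibly multiplied by $I-\Pi$. Given the cohorts they are independent and centered, with covariances $\lesssim\Gamma$. The second moments are $\lesssim\|\bar\iota_j\|^2_{\Gamma\circ\Gamma}\lesssim\lambda^5$. ∎

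*Proof of Theorem 1.* Let $\theta^*=(\theta^{\mathsf A}+\theta^{\mathsf B})/2$. By Lemma S6,
$$\hat\Theta-\langle\mathbf 1,\theta^*\rangle=-\langle\bar\sigma,\theta^*\rangle+\tfrac12\langle\mathbf 1-\bar\sigma-\omega\theta^{\mathsf B}\circ\bar\psi,g_0^{\mathsf A}\rangle+\tfrac12\langle\mathbf 1-\bar\sigma-\omega\theta^{\mathsf A}\circ\bar\psi,g_0^{\mathsf B}\rangle-\tfrac\omega2\mathrm{Rem}.$$
Given $\mathcal F_{M+1}$ and the roles, the coefficients of $g_0^{\mathsf A}$ and $g_0^{\mathsf B}$ are fixed. Lemmas S3, S5 and S6 therefore give
$$E(\hat\Theta-\Theta)^2\lesssim\lambda^7=M^2/\lambda .$$
If $\lambda<2^{10}$, this bound follows directly from Lemma S3.

Given the schedule, the coloring and the pilot, the statistics (3) are unbiased. Their summands are bounded, and each is independent of all but $C$ others. Their total has variance at most $CNn$.

The factor in front of (2) is at most $C/(Nn)$. Sum over colors, types and the at most $2N/M$ groups, using Minkowski's inequality. The root mean squared error is
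$$\lesssim\frac1{Nn}\Big(\sqrt{Nn}+\frac NM\sqrt n\,\frac M{\sqrt\lambda}\Big)\lesssim\frac1{\sqrt{n\lambda}} .$$
This is the stated bound. The computational claim holds because Step 1 examines at most $N^C$ averages, and each of the $M$ rounds uses $O(\ell)$ roundings of at most $\lambda^2$ steps. ∎

## D Proof of Theorem 2

The notation in Sections D and E is independent of that in Sections A–C.

We use Le Cam's argument in the following form. Suppose two priors, indexed by $\pm$, each give probability at least $0.9$ to admissible populations with $\pm\tau^s(0)\ge\Delta$. Suppose the two laws of the data are within $0.1$ in total variation. After conditioning on these events, the laws are within $0.3$. The sign of any estimator is then wrong with average probability at least $0.35$, so its worst-case risk is at least $0.35\Delta^2$. We may assume $q_1>q_2$.

**Construction.** Let $G=N/(d+1)$. Divide the units into $G$ *singles* and $G$ *teams* of size $d$. For a uniform random permutation $\pi$, single $i$ and team $\pi(i)$ form a center.

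Take $B=\lfloor(T-m)/(m+1)\rfloor$ disjoint blocks of $m+1$ consecutive periods after period $m$. Set $\chi_{gb}=1$ if all members of team $g$ are treated in the first period of block $b$, and $\chi_{gb}=-1$ otherwise.

Choose a small constant $c_1$, and then a much smaller $c_2$. Put
$$\delta^2=c_2(N\log N)^{-1/4},\qquad \vartheta=\delta/\sqrt B,\qquad k=\lfloor c_1/(\delta^2\log N)\rfloor,\qquad J=\lfloor G/(2k)\rfloor .$$
For large $N$, we have $k\ge1$ and $G/4\le kJ\le G/2$. Form $J$ disjoint *clusters* of $k$ singles. In every period of block $b$, a single $i$ in cluster $j$ has outcome
$$\varsigma\,y_{ib},\qquad y_{ib}=A_b+A_{jb}+\beta_{ib}\chi_{\pi(i)b},\qquad \varsigma=c/\sqrt\ell .$$
All other outcomes are zero. Assumptions 1 and 2 hold.

The variables $A_b$ and $A_{jb}$ are independent standard normals. Independently for each cluster, the $kB$ coefficients $\beta_{ib}$ have density $1\pm[S]$ with respect to the standard normal law. Here $S=\vartheta\sum_{i,b}\beta_{ib}$, and $[\cdot]$ denotes clipping to $[-1/2,1/2]$. Under the normal law, $S$ has variance $k\delta^2\le c_1/\log N$. For small $c_1$ it follows that $\|S-[S]\|_{L^2}\le1/N$.

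**Separation.** For small $c$, Gaussian tails show that all potential outcomes lie in $[-1,1]$ with probability at least $0.99$. The estimand is
$$\tau^s(0)=\frac{2(q_1^d-q_2^d)\varsigma(m+1)}{N(T-m)}\sum_{i,b}\beta_{ib},$$
where the sum now runs over all clusters. The mean of this sum has sign $\pm$ and magnitude at least $\vartheta kJB/2$. Its variance is at most $kJB$. Since $\delta^2kJ\to\infty$, Chebyshev's inequality gives the required separation with $\Delta=c\varsigma\vartheta$.

**Removing the permutation.** The experimenter's draws are independent of the prior, so we condition on them. Condition also on $A=(A_b)_b$.

If the $\beta_{ib}$ were standard normal, a cluster's vectors $y_b\in\mathbb R^k$ would be independent and normal, with mean $A_b\mathbf 1$ and covariance $I+\mathbf 1\mathbf 1^\top$. This law, $P_A$, does not depend on the teams, because $\chi_{gb}=\pm1$. Given its teams, the cluster's actual density with respect to $P_A$ is $1\pm E([S]\mid y)$, with the expectation taken under the normal law. Gaussian regression gives
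$$E(S\mid y)=\vartheta\sum_b(\chi_{\pi(i)b})_i^\top(I+\mathbf 1\mathbf 1^\top)^{-1}(y_b-A_b\mathbf 1).$$
This expression is linear in the teams' treatments. For $v\in\mathbb R^B$, define
$$L_A(v)=\frac{\vartheta}{k+1}\sum_bv_b\,\mathbf 1^\top(y_b-A_b\mathbf 1).$$
Under $P_A$ it is centered normal with variance $\vartheta^2\|v\|^2k/(k+1)$.

Reveal the teams of clusters $1,\dots,j-1$. Let $\bar\chi^j\in\mathbb R^B$ be the average of $\chi_g$ over the remaining teams, and let $\bar\chi$ be the average over all teams. By linearity, the conditional density of cluster $j$ is within $1/N$ of $1\pm L_A(\bar\chi^j)$ in $L^2(P_A)$. The remaining teams are a simple random sample of size at least $G/2$, so $E\|\bar\chi^j-\bar\chi\|^2\le2B/G$.

Let $Q_A^\pm$ have density $1\pm[L_A(\bar\chi)]$ with respect to $P_A$. This density is at least $1/2$, and the clipping again changes it by at most $1/N$ in $L^2(P_A)$. Bound each conditional Kullback–Leibler divergence by the chi-squared divergence, and use convexity and the chain rule. The divergence of the data from $(Q_A^\pm)^{\otimes J}$ is then at most
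$$CJ(\delta^2/G+N^{-2}),$$
which tends to zero as $N\to\infty$.

**Hiding the sign.** Under the prior $\pm$, replace $A$ by $A'\mp\vartheta\bar\chi$, where $A'$ is standard normal. Since $\|\vartheta\bar\chi\|\le\delta$, this changes each law by at most $\delta$ in total variation.

Fix $A'$, and let $a^2=\vartheta^2\|\bar\chi\|^2k/(k+1)\le\delta^2$. If $a=0$, the two cluster laws coincide. Otherwise they differ only in the coordinate $x=L_{A'}(\bar\chi)/a$. The orthogonal Gaussian coordinates are independent of $x$ and have the same law under both. With $\phi$ the standard normal density, the two densities of $x$ are
$$\phi(x+a)\{1+[a(x+a)]\}\qquad\text{and}\qquad\phi(x-a)\{1-[a(x-a)]\}.$$
For $|x|\le1/(4a)$ there is no clipping, and the logarithm of their ratio is
$$-2ax+2\operatorname{artanh}\frac{ax}{1+a^2}=O\{a^3(|x|+|x|^3)\}.$$
The complementary region has probability at most $Ce^{-c/a^2}$ under both laws. The squared Hellinger distance is therefore at most $Ca^6$ for one cluster. For all clusters together it is at most
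$$CJ\delta^6\le CN\delta^8\log N/c_1=Cc_2^4/c_1 .$$
For small $c_2$ and large $N$, the two laws of the data are within $0.1$ in total variation. The risk is thus at least $c\varsigma^2\delta^2/B$, which proves Theorem 2. ∎

## E Proof of Theorem 3

Keep the singles, the teams and the variables $\chi_{gb}$ of Section D. Use $B$ disjoint blocks of length $m+1$ after period $m$, as specified below, and put $\vartheta=c_3/\sqrt B$ for a small constant $c_3$.

Let the $A_b$ be independent with density $2\cos^2(\pi a)$ on $[-1/2,1/2]$. Let the $U_{ib}$ be independent and uniform on $[0,1]$. A *responding* single $i$, whose team is $g$, has outcome
$$2\cdot1\{U_{ib}\le(1+A_b\pm\vartheta\chi_{gb})/2\}-1$$
throughout block $b$. All other outcomes are zero. At least $\lfloor G/2\rfloor$ singles will respond.

Changing $\chi_{gb}$ from $-1$ to $1$ changes this outcome by $\pm2$ with probability $\vartheta$, and otherwise leaves it unchanged. For large $N$, Chebyshev's inequality gives separation with
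$$\Delta=c\vartheta B(m+1)/T,\qquad\text{so that}\qquad\Delta^2\ge cB(m+1)^2/T^2. \tag{S10}$$

For fixed numbers $\bar\chi_b\in[-1,1]$, define *reference laws* as follows. Given $A$, the responding outcomes are independent signs with means $\mu_b=A_b\pm\vartheta\bar\chi_b$. The square root of the density of $A_b$ has a square-integrable derivative. The two reference laws therefore have squared Hellinger distance at most $CB\vartheta^2=Cc_3^2$. It remains to compare each true law with its reference law.

**Part 1.** Take $B=\lfloor(T-m)/\{\kappa(m+1)\}\rfloor$ blocks whose first periods are $\kappa(m+1)$ apart. These periods lie in different intervals of the design. Let all singles respond, and match them to teams by one uniform permutation.

Condition on the treated probabilities and on $A$. The $\chi_{gb}$ are then independent, and identically distributed across $g$. Let $\bar\chi_b$ be their mean, and put $\tilde\chi_{gb}=\chi_{gb}-\bar\chi_b$. The second moment of the likelihood ratio against the reference law is
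$$E\prod_{b,g}\Big\{1+\frac{\vartheta^2\tilde\chi_{gb}\tilde\chi_{\pi(g)b}}{1-\mu_b^2}\Big\},$$
where $\pi$ is a uniform permutation.

Expand the product along one cycle of $\pi$. Only the empty product and the full product have nonzero mean. A cycle of length $j$ therefore contributes at most
$$\{1+(2\vartheta^2)^j\}^B\le1+v_j,\qquad v_j=2B(2\vartheta^2)^j .$$
The joint factorial moments of the cycle counts are at most those of independent Poisson variables with means $1/j$. Hence the second moment is at most $\exp(\sum_jv_j/j)\le\exp(Cc_3^2)$. The true and reference laws are close, and (S10) gives part 1.

**Part 2.** Take $B=\lfloor(T-m)/(m+1)\rfloor$, and use an independent permutation in each block. Let $\lfloor G/2\rfloor$ singles respond. Condition on the assignments and on $A$, and let $\bar\chi_b$ be the average of $\chi_{gb}$ over all teams.

Within a block, reveal the singles' teams one at a time. The next outcome has mean $A_b\pm\vartheta\bar\chi_b'$, where $\bar\chi_b'$ is the average over the unused teams. Since $E(\bar\chi_b'-\bar\chi_b)^2\le2/G$, each single adds at most $C\vartheta^2/G$ to the Kullback–Leibler divergence from the reference law. The total is at most $Cc_3^2$, and (S10) gives part 2.

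**Part 3.** Repeat the proof of part 2 with $B=1$. Only one permutation is used, so the centers are fixed, and (S10) gives the bound. ∎

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science* 69, 3759–3777.

Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *Advances in Neural Information Processing Systems* 35.

de Paula, Á., Rasul, I. and Souza, P. C. L. (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies* 92.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

Gleich, A., Laber, E. and Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.

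Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76, 643–660.

Han, K., Basse, G. and Bojinov, I. (2024). Population interference in panel experiments. *Journal of Econometrics* 238, 105565.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103, 832–842.

Jia, S., Kallus, N. and Yu, C. L. (2023). Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

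Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Shirani, S. and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *Proceedings of the National Academy of Sciences* 121.

Yu, C. L., Airoldi, E. M., Borgs, C. and Chayes, J. T. (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. *Proceedings of the National Academy of Sciences* 119.

Yu, H., Ma, W. and Liu, H. (2025). Minimax optimal design with spillover and carryover effects. arXiv:2501.14602.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2, 527–550.
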